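# The Cost of a Nested Solution Path in Fitting Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering fits a sparse Markov model by producing a path of candidate partitions of the $d^m$ histories. Majumder, Lahiri and Martin gave an exponential bound on the probability that their conditions for the path to contain the true partition fail. We determine how far the exponent can be improved by any data-dependent weights. The order $m$ is fixed as the sample grows, and transition probabilities are positive. The benchmark is a Chernoff exponent that maximum likelihood attains when the number of groups is known. The largest fraction of it that weights can guarantee over a class of models equals the largest fraction available to any nested list of partitions. For weak signals, where all transition vectors approach one positive non-uniform vector, this fraction is at least $8/9$ and tends to $8/9$ as $m$ increases. Over all models on a fixed alphabet of $d\ge4$ letters, it has exact order $\sqrt{m/d^m}$, even with at most $2^d+7$ groups.

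*Keywords:* Convex clustering, error exponent, price of hierarchy, de Bruijn graph.

## 1 Introduction

Consider a Markov chain of order $m$ on an alphabet $\Sigma$ of size $d$. A sparse Markov model (SMM) divides its $p=d^m$ histories into groups that share a transition vector (García and González-López, 2010; Jääskinen et al., 2014). The partitions are too numerous to examine, so fitting methods generate a short list of candidates and select one of them.

Majumder, Lahiri and Martin (2022), henceforth MLM, generate the list by convex clustering of the empirical transition vectors $\hat\pi_i$. For each $\lambda>0$ they minimize
$$
\frac12\sum_i\|\hat\pi_i-\mathbf b_i\|_2^2+\lambda\sum_{i<j}w_{ij}\|\mathbf b_i-\mathbf b_j\|_2 \tag{1}
$$
and group the histories with equal $\mathbf b_i$. They then select $\lambda$ by BIC. Their Theorem 3.4 gives an exponential bound on the probability that the recovery condition of Sun, Toh and Yuan (2021) fails. The bound depends on the weights $w_{ij}$, as does the accuracy in their simulations. This raises the question of what the best weights can achieve, compared with a separate fit for each number of groups.

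Two lines of work are close to this question. In statistics, Wang et al. (2019) prove exponential error bounds for clustering data sequences, and Dreveton et al. (2024) express the minimax clustering error of mixtures through Chernoff information. These results do not measure the cost of requiring nested candidates. In approximation algorithms, that cost is called the price of hierarchy (Dasgupta and Long, 2005; Arutyunova and Röglin, 2022). It compares objective values on a fixed data set, and it equals $4$ for the $k$-center objective. We know of no earlier determination of such a price for error exponents.

In this paper we show that the partitions satisfying the recovery conditions are always nested, and that nesting is the only obstacle to reaching the benchmark. We then compute its cost. For weak signals around a non-uniform vector and large $m$, it is one ninth of the exponent. In the worst case, for fixed $d\ge4$, it is a factor of order $\sqrt{d^m/m}$. The impossibility results also apply to every dendrogram, however it is computed.

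Section 2 defines the exponents and constructs the weights. Section 3 states the conditions and the results, and Section 4 summarizes them. All proofs are in the appendix.

## 2 Methodology

### 2.1 Notation

Take $\Sigma=\{0,\dots,d-1\}$ with $d\ge2$. The de Bruijn graph has vertex set $\Sigma^m$, and its edge $(v,a)$ leads from $v=v_1\cdots v_m$ to $v_2\cdots v_ma$. A *kernel* $\theta$ assigns a probability vector $\theta_v$ on $\Sigma$, its *row*, to each history $v$. Equality of rows defines a partition $\mathcal C(\theta)$ with $k(\theta)$ groups. A *model* is a kernel with positive entries and $k(\theta)\ge2$. We leave out the one-group partition because it can be added to any nested list.

We observe $n$ transitions of the stationary chain. Let $N(v,a)$ be the edge counts and $\hat\pi_v$ the empirical rows, taken to be uniform at unvisited histories. Likelihoods are conditional on the initial history.

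For a nonnegative array $Q$ on the edges, put $Q(v)=\sum_aQ(v,a)$ and $Q_v(a)=Q(v,a)/Q(v)$. Call $Q$ a *circulation* if inflow equals outflow at every vertex, and let $\mathcal Q$ be the set of circulations of total mass one. Define
$$
\phi(x,y)=x\log\frac xy-x+y,\qquad D(Q\|\theta)=\sum_{v,a}\phi\big(Q(v,a),\,Q(v)\theta_v(a)\big).
$$
This is the conditional Kullback–Leibler divergence. It is jointly lower semicontinuous, and it is convex and homogeneous in $Q$. We will use the standard bounds
$$
(\sqrt x-\sqrt y)^2\le\phi(x,y)\le (x-y)^2/y. \tag{2}
$$

### 2.2 Exponents and Efficiency

A *procedure* maps the data to a list $\mathcal L_n$ of partitions. Its exponent at $\theta$ is
$$
I(\theta)=\liminf_{n\to\infty}-\frac1n\log P_\theta\big(\mathcal C(\theta)\notin\mathcal L_n\big).
$$
Two partitions *cross* if neither refines the other, and two kernels cross if their partitions do. A procedure is *nested* if its list never contains crossing partitions.

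A *rival* of $\theta$ is a kernel $\vartheta$ with $k(\vartheta)\le k(\theta)$ and $\mathcal C(\vartheta)\ne\mathcal C(\theta)$. Equivalently, $k(\vartheta)\le k(\theta)$ and $\vartheta$ *wrongly joins* some pair, meaning that $\vartheta_i=\vartheta_j$ while $\theta_i\ne\theta_j$. The rivals form a compact set. Our benchmark is the Chernoff information to the nearest rival,
$$
E(\theta)=\min_{\vartheta\text{ rival of }\theta}\ \min_{Q\in\mathcal Q}\ \max\{D(Q\|\theta),D(Q\|\vartheta)\}. \tag{3}
$$
It is finite and positive for every model.

The *efficiency* $\xi(\Theta)$ of a class $\Theta$ of models is the supremum of the $\xi\in[0,1]$ for which some nested procedure has $I(\theta)\ge\xi E(\theta)$ at every $\theta\in\Theta$. This is a version of the competitive minimax criterion of Feder and Merhav (2002). In the limit of small error probabilities, $1/\xi$ is the factor by which the required sample size exceeds that of the benchmark.

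### 2.3 Choice of the Weights

A nested list can be converted into weights as follows. Discard every partition in which two groups have the same unweighted mean of the $\hat\pi_i$. Let $g$ be the smallest distance between two group means of a remaining partition, and let $h(i,j)$ count the remaining partitions that separate $i$ from $j$. Set
$$
w_{ij}=\Big(\frac{g}{3p}\Big)^{h(i,j)}, \tag{4}
$$
with $w_{ij}=1$ if nothing remains. The idea of imposing a tree through rapidly decaying weights is due to Chi and Steinerberger (2019).

## 3 Conditions and Theoretical Results

### 3.1 Conditions

Let the weights be symmetric and nonnegative, with any dependence on the data. Take a partition with groups $\mathcal C_\alpha$, sizes $p_\alpha$ and unweighted means $\bar\pi_\alpha$. For $i,j\in\mathcal C_\alpha$ put
$$
w_i^{(\beta)}=\sum_{v\in\mathcal C_\beta}w_{iv},\qquad
\mu_{ij}=\sum_{\beta\ne\alpha}\big|w_i^{(\beta)}-w_j^{(\beta)}\big|,\qquad
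W_\alpha=\frac1{p_\alpha}\sum_{v\in\mathcal C_\alpha}\sum_{\beta\ne\alpha}w_v^{(\beta)}.
$$
We call the partition *certified* if it satisfies the conditions used by MLM:

**(C1)** $p_\alpha w_{ij}>\mu_{ij}$ for all $\alpha$ and all distinct $i,j\in\mathcal C_\alpha$.

**(C2)** The group means are distinct, and
$$
\lambda_{\min}:=\max_\alpha\max_{i\ne j\in\mathcal C_\alpha}\frac{\|\hat\pi_i-\hat\pi_j\|_2}{p_\alpha w_{ij}-\mu_{ij}}
<\lambda_{\max}:=\min_{\alpha\ne\beta}\frac{\|\bar\pi_\alpha-\bar\pi_\beta\|_2}{W_\alpha+W_\beta}.
$$

An empty maximum is $0$. Sun, Toh and Yuan (2021) proved that (1) returns a certified partition for every $\lambda\in(\lambda_{\min},\lambda_{\max})$. The *certification exponent* of a weight rule is the exponent of the procedure that lists all certified partitions. This is the quantity addressed by Theorem 3.4 of MLM.

We need two auxiliary results. The first is a routine large deviation statement that justifies the benchmark.

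**Proposition 3.1.** *Let $\theta$ be a model.*

*(a) The partition of a maximum likelihood kernel with at most $k(\theta)$ groups has exponent at least $E(\theta)$.*

*(b) If $k(\theta)<p$ and $\gamma>E(\theta)$, there is a model $\vartheta$ with $k(\vartheta)=k(\theta)$ such that every procedure listing a single partition has exponent at most $\gamma$ at $\theta$ or at $\vartheta$.*

By (a), the list of maximum likelihood partitions, one for each $k\le p$, attains the benchmark at every model. It is no longer than a full dendrogram and does not use the true number of groups. Any loss of efficiency is therefore caused by nesting.

**Proposition 3.2.** *(a) For any weights, no two certified partitions cross.*

*(b) If a nested procedure has exponent $I(\theta)$, the weights (4) built from it have certification exponent at least $\min\{I(\theta),E(\theta)\}$.*

### 3.2 Main Results

The first theorem reduces the search over all weight rules to a comparison of pairs of models.

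**Theorem 3.3.** *For every class $\Theta$ of models,*
$$
\xi(\Theta)=\min\Bigg\{1,\ \inf_{\substack{\theta,\theta'\in\Theta\\ \text{crossing}}}\ \min_{Q\in\mathcal Q}\ \max\Big(\frac{D(Q\|\theta)}{E(\theta)},\frac{D(Q\|\theta')}{E(\theta')}\Big)\Bigg\}. \tag{5}
$$
*Moreover, $\xi(\Theta)$ is the largest $\xi\le1$ for which some weight rule has certification exponent at least $\xi E(\theta)$ throughout $\Theta$.*

We evaluate (5) first for weak signals. Fix a positive probability vector $r$ with extreme entries $r_{\min}$ and $r_{\max}$. Let $\Theta_\epsilon(r)$ consist of the models whose rows all lie within distance $\epsilon$ of $r$.

**Theorem 3.4.** *Let $d\ge2$ and $m\ge3$.*

*(a) We have*
$$
\frac89\ \le\ \lim_{\epsilon\downarrow0}\xi\big(\Theta_\epsilon(r)\big)\ \le\ \frac89\bigg(1+\Big(\frac{r_{\min}}{r_{\max}}\Big)^{m-2}\bigg).
$$

*(b) If the models with a group of exactly two histories are removed from $\Theta_\epsilon(r)$, the limit is $1$.*

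*(c) Apply single linkage with the dissimilarity $\min\{N(i),N(j)\}^{1/2}\,\|\sqrt{\hat\pi_i}-\sqrt{\hat\pi_j}\|_2$, and form the weights (4). For each $\xi<2/3$ and all small $\epsilon$, their certification exponent is at least $\xi E(\theta)$ throughout $\Theta_\epsilon(r)$.*

Thus the constant $8/9$ is asymptotically exact for every alphabet and every non-uniform $r$. Part (b) locates the source of the loss, and part (c) gives weights that are cheap to compute. Without the restriction to weak signals, the loss is much larger.

**Theorem 3.5.** *Let $\Theta_{d,m}$ be the class of all models of order $m$ on $d$ letters.*

*(a) There is an absolute constant $c>0$ such that $\xi(\Theta_{d,m})\ge c\sqrt{m/d^m}$ for all $d\ge2$ and $m\ge1$. The subclass with all entries at least $\eta$ has efficiency at least $c/\sqrt{\log(1/\eta)}$, for $0<\eta<1/d$.*

*(b) For each $d\ge4$ there is $C_d<\infty$ such that $\xi(\Theta_{d,m})\le C_d\sqrt{m/d^m}$ for all $m$. The same bound holds for the subclass with at most $2^d+7$ groups.*

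For the DNA alphabet, every weight rule and every dendrogram therefore loses a factor of order at least $2^m/\sqrt m$ at some model with at most $23$ groups. A list of $23$ separate likelihood fits attains the benchmark at that model.

The number $d^m/m$ enters both parts through the cycles of the de Bruijn graph. Part (a) uses a set of about that many histories that meets every cycle. Part (b) arranges a comparable number of slowly emptying blocks in series.

## 4 Summary

We have shown that optimizing the weights of convex clustering, as judged by its recovery conditions, is equivalent to optimizing over all nested lists. The resulting efficiency tends to $8/9$ for weak signals around a non-uniform vector. It has order $\sqrt{m/d^m}$ in the worst case when $d\ge4$ is fixed. The worst-case examples have very small transition probabilities, and Theorem 3.5(a) shows that this is necessary.

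The results concern whether the list contains the true partition, and not the later BIC step. A convex clustering path can split clusters (Hocking et al., 2011), and our bounds do not cover uncertified partitions on such a path. We have not determined the worst-case order for $d=2,3$ or the weak-signal constant for uniform $r$. We also do not claim that the optimal weights can be computed efficiently.

## Appendix A: Proofs of the Results

### A.1 Proof of Proposition 3.1

We record three standard facts; compare Natarajan (1985).

*Upper bound.* Given the initial history, a sequence with counts $N$ has $\theta$-probability $e^{-nD(N/n\|\theta)}$ times its probability under $\hat\pi$. Summing over the possible counts gives
$$
P_\theta\big(D(N/n\|\theta)\ge t\big)\le(n+1)^{pd}e^{-nt}. \tag{6}
$$

*Rivals.* Let $\mathcal E_n$ be the event that some rival has likelihood at least that of $\theta$, that is, $D(N/n\|\vartheta)\le D(N/n\|\theta)$. Fix $t<E(\theta)$. For large $n$, the event $\mathcal E_n$ implies $D(N/n\|\theta)\ge t$. Otherwise a limit point of the pairs $(N/n,\vartheta)$ would be a circulation and a rival with both divergences at most $t$, contrary to (3). By (6), $P_\theta(\mathcal E_n)\le e^{-nE(\theta)+o(n)}$. This proves (a).

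*Two-point bound.* Let $\theta,\theta'$ be models, and suppose that a procedure never lists both of their partitions. Then for every $Q\in\mathcal Q$,
$$
I(\theta)\le D(Q\|\theta)\quad\text{or}\quad I(\theta')\le D(Q\|\theta'). \tag{7}
$$
By continuity, assume that $Q$ is positive. Under the stationary chain $P_Q$ with edge law $Q$, one of the partitions, say $\mathcal C(\theta)$, is omitted with probability at least $1/2$ for infinitely many $n$. Also $n^{-1}\log(dP_Q/dP_\theta)\to D(Q\|\theta)$ in $P_Q$-probability. Along those $n$, the omission has $P_\theta$-probability at least $e^{-nD(Q\|\theta)-o(n)}$. This proves (7).

For (b), take a minimizer $(\vartheta,Q)$ in (3). Perturb $\vartheta$ into a positive kernel with exactly $k(\theta)\le p-1$ groups, keeping one wrongly joined pair. The function $D(Q\|\cdot)$ is continuous where it is finite, so both divergences stay below $\gamma$. Now apply (7). ∎

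### A.2 Proof of Proposition 3.2

(a) We first show that the solution of (1) is constant on the groups of a certified partition for every $\lambda>\lambda_{\min}$. The subgradients below are those of Sun, Toh and Yuan (2021).

Minimize (1) over arrays that are constant on these groups. The minimizer satisfies
$$
p_\alpha(\mathbf b_\alpha-\bar\pi_\alpha)+\lambda\sum_{\beta\ne\alpha}\sum_{i\in\mathcal C_\alpha}w_i^{(\beta)}z_{\alpha\beta}=0,
$$
where $z_{\alpha\beta}=-z_{\beta\alpha}$ is a subgradient of the norm at $\mathbf b_\alpha-\mathbf b_\beta$. Put $z_{ij}=z_{\alpha\beta}$ for $i\in\mathcal C_\alpha$ and $j\in\mathcal C_\beta$ with $\alpha\ne\beta$. For distinct $i,j\in\mathcal C_\alpha$, put
$$
z_{ij}=\frac{\hat\pi_i-\hat\pi_j-\lambda\sum_{\beta\ne\alpha}(w_i^{(\beta)}-w_j^{(\beta)})z_{\alpha\beta}}{\lambda p_\alpha w_{ij}}.
$$
These vectors are antisymmetric, and they have norm at most one because $\lambda>\lambda_{\min}$. Substitution gives $\mathbf b_\alpha-\hat\pi_i+\lambda\sum_{j\ne i}w_{ij}z_{ij}=0$ for $i\in\mathcal C_\alpha$. So the restricted minimizer is the unique solution of (1).

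Now let $\mathcal C,\mathcal C'$ be certified, with $\lambda_{\min}(\mathcal C)\le\lambda_{\min}(\mathcal C')$. For $\lambda$ in the interval of $\mathcal C'$, the solution has partition $\mathcal C'$ and is constant on the groups of $\mathcal C$. Hence $\mathcal C$ refines $\mathcal C'$.

(b) Order the remaining partitions from fine to coarse, consider the $l$-th, and write $\rho=g/(3p)<1$. If $i,j$ share a group and $v$ lies outside it, then $h(i,j)\le l-1$ and $h(i,v)=h(j,v)\ge l$. Thus $\mu_{ij}=0$ and
$$
\lambda_{\min}\le\rho^{1-l}<\frac{g}{2p\rho^{l}}\le\lambda_{\max}.
$$
So every remaining partition is certified.

It remains to show that the true partition is not discarded outside $\mathcal E_n$. Let $R_\alpha,R_\beta$ be distinct true rows. Giving the row $R_\beta$ to one history $i\in\mathcal C_\alpha$ produces a rival. Outside $\mathcal E_n$, the functional $x\mapsto\sum_ax(a)\log(R_\alpha(a)/R_\beta(a))$ is therefore positive at $\hat\pi_i$. By symmetry it is negative at $\hat\pi_j$ for every $j\in\mathcal C_\beta$. Hence $\bar\pi_\alpha\ne\bar\pi_\beta$. ∎

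### A.3 Proof of Theorem 3.3

Let $\kappa$ be the right side of (5). Applying (7) to crossing pairs gives $\xi(\Theta)\le\kappa$.

For the converse, split the observed walk into cycles and a simple path with fewer than $p$ edges. For $n\ge p$, let $Q_n\in\mathcal Q$ be the normalized edge counts of the cycles, so that $\|Q_n-N/n\|_1\le2p/n$. Define
$$
\mathcal L_n=\{\mathcal C(\theta):\theta\in\Theta,\ D(Q_n\|\theta)<\kappa E(\theta)\}.
$$
This list is nested by the definition of $\kappa$. For a fixed model, $D(\cdot\|\theta)$ is uniformly continuous on arrays of mass one. Omitting $\mathcal C(\theta)$ therefore implies $D(N/n\|\theta)\ge\kappa E(\theta)-o(1)$, and (6) gives $I(\theta)\ge\kappa E(\theta)$. The statement about weights follows from Proposition 3.2. ∎

### A.4 Proof of Theorem 3.4

**Step 1: a Euclidean problem.** Put
$$
q_v=\prod_{t=1}^m r(v_t),\qquad |x|^2=\sum_a\frac{x(a)^2}{r(a)},\qquad \|\theta-\theta'\|^2=\sum_vq_v|\theta_v-\theta'_v|^2.
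$$
Let $\Delta(\theta)$ be the distance from $\theta$ to its nearest rival, and let $Q^r(v,a)=q_vr(a)$. If $Q\to Q^r$ and the rows of $\theta$ tend to $r$, Taylor's formula gives
$$
D(Q\|\theta)=\big(\tfrac12+o(1)\big)\,\|(Q_v)_v-\theta\|^2. \tag{8}
$$
Consequently, as the rows of $\theta$ and $\theta'$ tend to $r$, uniformly in $A,A'>0$,
$$
\min_{Q\in\mathcal Q}\max\Big(\frac{D(Q\|\theta)}{A^2},\frac{D(Q\|\theta')}{A'^2}\Big)=(1+o(1))\frac{\|\theta-\theta'\|^2}{2(A+A')^2}. \tag{9}
$$
For the upper bound, use the stationary edge law of $(A'\theta+A\theta')/(A+A')$. That bound shows that a minimizer has $D(Q\|\theta)\to0$, so $Q\to Q^r$ by lower semicontinuity. The lower bound then follows from (8) and the triangle inequality.

The constant kernel $r$ is a rival of $\theta$, so the nearest rival tends to $r$. By (9), $E(\theta)\le(1+o(1))\Delta(\theta)^2/8$. In particular $E(\theta)\to0$, so a minimizer in (3) tends to $(r,Q^r)$. A second use of (9) gives
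$$
E(\theta)=(1+o(1))\Delta(\theta)^2/8. \tag{10}
$$
Write $\Delta=\Delta(\theta)$ and $\Delta'=\Delta(\theta')$. Uniformly on $\Theta_\epsilon(r)$ as $\epsilon\downarrow0$, the minimum over $Q$ in (5) is therefore
$$
(1+o(1))\,\frac{4\|\theta-\theta'\|^2}{(\Delta+\Delta')^2}. \tag{11}
$$

**Step 2: the lower bounds.** Let $\theta,\theta'$ cross, with $k(\theta)\le k(\theta')$. Rescale the norm so that $\|\theta-\theta'\|=1$. Let $c_v$ be the contribution of history $v$ to this squared distance, so that $\sum_vc_v=1$. Since $\theta$ is a rival of $\theta'$, we have $\Delta'\le1$. If $\Delta\le1$, then $\Delta+\Delta'\le2$. Assume from now on that $\Delta>1$.

Call a group of $\theta'$ *mixed* if $\theta$ is not constant on it. One exists because the partitions cross. Take $i,j$ in a mixed group with $\theta_i\ne\theta_j$ and $q_i\le q_j$. Replacing $\theta_i$ by $\theta_j$ gives a rival of $\theta$, so
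$$
\Delta\le\sqrt{c_i}+\sqrt{c_j}\le\sqrt2. \tag{12}
$$
As $\Delta>1$, this forces $c_i+c_j>1/2$. Hence there is exactly one mixed group $G$.

No group of $\theta$ is contained in $G$. Otherwise, replacing $\theta$ by $\theta'$ on $G$ would remove one distinct row, add at most one, and join $i$ to $j$. That would be a rival at distance at most $1$.

So for each $l\in G$, the $\theta$-group of $l$ meets some group $H_l\ne G$ of $\theta'$. Since $H_l$ is not mixed, $\theta$ equals $\theta_l$ on all of it. Replacing $\theta'$ by $\theta$ on $H_l\cup\{l\}$ removes one distinct row, adds at most one, and joins $l$ to $H_l$. This is a rival of $\theta'$, whence
$$
\Delta'^2\le\sum_{v\in H_l\cup\{l\}}c_v. \tag{13}
$$
The sets in (13) for $l=i$ and $l=j$ are disjoint, so $\Delta'^2\le1/2$. With (12), we get $\Delta+\Delta'\le3/\sqrt2$. By (11), this proves the lower bound in (a).

If $G$ has a third element $l$, then $\{i\}$, $\{j\}$ and $H_l\cup\{l\}$ are disjoint. Then (12), (13) and the Cauchy–Schwarz inequality give $\Delta+\Delta'\le\sqrt3$. So $\Delta+\Delta'\le2$ always holds when there are no groups of size two. This proves (b).

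**Step 3: the example.** The upper bound in (a) is trivial for uniform $r$. Otherwise let $a$ and $b$ be a least and a most probable letter, and take
$$
i=a^{m-1}b,\qquad j=ba^{m-1},\qquad i'=b^{m-1}a,\qquad j'=ab^{m-1}.
$$
Relative to $q_i$, their weights are $1,1,M,M$, where $M=(r_{\max}/r_{\min})^{m-2}$.

Use rows $r+\tau t_vz$, where $z\ne0$ has sum zero and $\tau\downarrow0$. On $(i',i,j,j')$, let $t=(0,0,2,2)$ for $\theta$ and $t=(0,1,1,2)$ for $\theta'$. At all other histories let $t_v$ be one large constant in both models. The models cross, and in units of $\tau\sqrt{q_i}\,|z|$ we have $\|\theta-\theta'\|^2=2$.

Giving one row to two sets of weights $x$ and $y$, whose $t$-values differ by $\delta$, costs at least $\delta^2xy/(x+y)$ in squared distance. A rival within distance $2$ therefore shares no row between the four histories and the rest.

Such a rival of $\theta$ has at most two groups among the four. If both contain a wrongly joined pair, the cost is at least $2+2$. If only one does, it contains all of $\{i',i\}$ or all of $\{j,j'\}$, together with another history. The cost is then at least $4M/(M+1)$.

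For such a rival of $\theta'$, a wrongly joined pair contains $i'$ or $j'$, and costs at least $M/(M+1)$. Thus $\Delta+\Delta'\ge3\sqrt{M/(M+1)}$, and (11) gives the bound $\frac89(1+1/M)$.

**Step 4: single linkage.** Suppose that $D(N/n\|\theta)<\xi E(\theta)$. As $\epsilon\downarrow0$ and $n\to\infty$, this forces $N/n\to Q^r$. Put $e_v=\sqrt{q_v}\,|\hat\pi_v-\theta_v|$. By (8) and (10), $\sum_ve_v^2\le(\xi/4+o(1))\Delta^2$.

Up to a common factor, the dissimilarity of $i,j$ is $1+o(1)$ times $\min(q_i,q_j)^{1/2}|\hat\pi_i-\hat\pi_j|$. The latter is at most $e_i+e_j$ within a true group. For $u,v$ in different groups it is at least $\Delta-e_u-e_v$, because giving the lighter history the row of the heavier one produces a rival. For two distinct pairs,
$$
e_i+e_j+e_u+e_v\le\Big(6\sum_le_l^2\Big)^{1/2}\le\big(\sqrt{3\xi/2}+o(1)\big)\Delta.
$$
Since $\xi<2/3$, every within-group dissimilarity is smaller than every between-group one. Single linkage then lists the true partition. Now use (6) and Proposition 3.2(b). ∎

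### A.5 Proof of Theorem 3.5(a)

In this proof, $C$ denotes absolute constants. A *necklace* is a rotation class of words of length $m$. The de Bruijn graph has a vertex set $S$ that meets every cycle and whose size is the number of necklaces (Mykkeltveit, 1972; Champarnaud, Hansel and Perrin, 2004, for every alphabet). Thus
$$
|S|=\frac1m\sum_{t=1}^md^{\gcd(t,m)}\le\frac pm+\sqrt p\le\frac{Cp}m.
$$

**Lemma A.1.** *Let $Q\in\mathcal Q$ be positive, with kernel $P=(Q_v)_v$, and let $F$ be a set of edges of $Q$-mass $f$. There is a circulation $\tilde Q\le Q$ that vanishes on $F$, has mass at least $1-2p^2f$, and satisfies $D(\tilde Q\|P)\le f|S|$.*

*Proof.* If $F$ is empty, take $\tilde Q=Q$. Otherwise draw an edge of $F$ with probability proportional to $Q$, and start the chain $P$ at its endpoint. Kill the chain as it first traverses an edge of $F$. The expected edge counts, including that last edge, are $Q/f$. Indeed, $Q(v)/f$ solves the linear equations for the expected numbers of visits, and their solution is unique by transience.

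We use loop erasure (see Lawler and Limic, 2010), but only at $S$. At the first visit to $S$, say at $s_1$, delete the closed walk from that visit to the last visit to $s_1$. Continue to the next visit to $S$, say at $s_2$, and repeat. The remaining *skeleton* visits each vertex of $S$ at most once. It has at most $(|S|+1)p\le2p^2$ edges, since a walk outside $S$ cannot repeat a vertex.

Let $\tilde Q$ be $f$ times the expected edge counts of the deleted walks. This has all the required properties, except possibly the divergence bound.

A trajectory corresponds bijectively to its skeleton together with closed walks at $s_1,s_2,\dots$, where the $t$-th avoids $F$ and $s_1,\dots,s_{t-1}$. Its probability factorizes accordingly. Let $\rho<1$ be the probability that an excursion from $s_t$ returns while avoiding these edges and vertices. Given the skeleton, the $t$-th closed walk consists of a geometric number of excursions conditioned on that event, with mean number $\rho/(1-\rho)$. It is empty if $\rho=0$.

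A conditioned excursion is Markov, by the Doob transform. Its expected edge counts $\nu$ therefore form a circulation whose rows are its transition probabilities. By the chain rule, $D(\nu\|P)$ is the divergence of the conditioned excursion from the unconditioned one, which is $\log(1/\rho)$. The expected counts of the $t$-th closed walk thus have divergence $\frac{\rho}{1-\rho}\log\frac1\rho\le1$. There are at most $|S|$ such walks, so convexity and homogeneity give $D(\tilde Q\|P)\le f|S|$. ∎

**Lemma A.2.** *If $y,z>0$, $\Lambda\ge1$ and $0\le x\le\Lambda y$, then $\phi(x,z)\le2\phi(x,y)+9\Lambda\phi(y,z)$.*

*Proof.* With $u=\log(y/z)$, we have
$$
\phi(x,z)=\phi(x,y)+\phi(y,z)+(x-y)u,\qquad\phi(y,z)=y(u-1+e^{-u}).
$$
If $u\ge1$, then $u-1+e^{-u}\ge u/e$, so $(x-y)u\le e\Lambda\phi(y,z)$. If $u\le1$, convex duality gives $(x-y)u\le\phi(x,y)+y(e^u-1-u)$. Comparing second derivatives shows that $e^u-1-u\le e^2(u-1+e^{-u})$ on this range. ∎

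**Lemma A.3.** *Let $\theta,\theta'$ be models with $\theta_i\ne\theta_j$ and $\theta'_i=\theta'_j$ for some $i,j$, and let all entries of $\theta$ be at least $\eta>0$. For $Q\in\mathcal Q$, write $D=D(Q\|\theta)$ and $D'=D(Q\|\theta')$. Then*
$$
E(\theta)\le C(D+LD'),\qquad L=\min\{p/m,\ \log(1/\eta)\}.
$$

*Proof.* By continuity and symmetry, assume that $Q$ is positive and $Q(i)\le Q(j)$. Let $\vartheta$ be the rival obtained by replacing $\theta_i$ with $\theta_j$. By (2) and the triangle inequality through $\theta'_i=\theta'_j$,
$$
Q(i)\sum_a\big(\sqrt{Q_i(a)}-\sqrt{Q_j(a)}\big)^2\le2D'.
$$
Let $F=\{(i,a):Q_i(a)>2Q_j(a)\}$, and let $f$ be its $Q$-mass. On $F$, the summand above is at least $Q_i(a)/12$. Off $F$, it is at least $\phi(Q_i(a),Q_j(a))/6$, by (2). Hence
$$
f\le24D',\qquad Q(i)\sum_{a:(i,a)\notin F}\phi(Q_i(a),Q_j(a))\le12D'.
$$
Lemma A.2 with $\Lambda=2$, applied in row $i$, now gives
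$$
\sum_{(v,a)\notin F}Q(v)\,\phi(Q_v(a),\vartheta_v(a))\le19D+24D'. \tag{14}
$$
On $F$, the bound $\partial_x\phi(x,\theta_j(a))\le\log(1/\eta)$ for $x\le1$ gives
$$
\phi(Q_i(a),\theta_j(a))\le\phi(Q_j(a),\theta_j(a))+Q_i(a)\log(1/\eta).
$$
Therefore
$$
D(Q\|\vartheta)\le20D+24D'\big(1+\log(1/\eta)\big). \tag{15}
$$
This proves the lemma with $\log(1/\eta)$ in place of $L$. To obtain $p/m$, put $\tau=1/(100p^2)$ and consider two cases.

*Case 1: $D'\ge\tau$.* Apply (15) to the kernel $(1-\tau)\theta+\tau/d$. It has the same rivals as $\theta$, entries at least $\tau/d$, and divergence from $Q$ at most $D+2\tau$. We obtain a rival of $\theta$ with divergence at most $C(D+D'\log p)$. Since $\log p\le Cp/m$, the claim follows.

*Case 2: $D'<\tau$.* Take $\tilde Q$ from Lemma A.1. Its mass exceeds $1/2$. Where $\tilde Q(v)>0$, apply Lemma A.2 with $x=\tilde Q_v(a)$, $y=Q_v(a)$ and $\Lambda=Q(v)/\tilde Q(v)$. For any positive kernel $\zeta$, this gives
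$$
\tilde Q(v)\phi(\tilde Q_v(a),\zeta_v(a))\le2\tilde Q(v)\phi(\tilde Q_v(a),Q_v(a))+9Q(v)\phi(Q_v(a),\zeta_v(a)).
$$
Taking $\zeta=\theta$ yields $D(\tilde Q\|\theta)\le2f|S|+9D$.

For $\zeta=\vartheta$, use this inequality only off $F$, together with (14). On $F$ we have $\tilde Q=0$, and Lemma A.2 with $x=0$ and $y=Q_j(a)$ bounds the total contribution by
$$
Q(i)\sum_{a:(i,a)\in F}\big[2Q_j(a)+9\phi(Q_j(a),\theta_j(a))\big]\le f+9D.
$$
So both $D(\tilde Q\|\theta)$ and $D(\tilde Q\|\vartheta)$ are at most $C(D+|S|D')$. Normalizing $\tilde Q$ at most doubles them, and (3) completes the proof. ∎

To prove the theorem, take crossing models with $k(\theta)\le k(\theta')$. Suppose that some $Q\in\mathcal Q$ and $\xi<1$ satisfy $D\le\xi E(\theta)$ and $D'\le\xi E(\theta')$. Since $\theta$ is a rival of $\theta'$, we have $E(\theta')\le\max(D,D')$, and hence $E(\theta')\le D$. It follows that $D'\le\xi^2E(\theta)$. Lemma A.3 now gives $1\le C(\xi+L\xi^2)$. As $L\ge\log2$, this forces $\xi\ge c/\sqrt L$. Both claims follow from (5). ∎

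### A.6 Proof of Theorem 3.5(b)

Since $\xi\le1$, we may assume that $m$ is large in terms of $d$. We divide the histories into $T$ blocks, with $T$ of order $p/m$, which the chain must visit in cyclic order. Slowing this circuit costs divergence of order $T$ per lap at the original speed. Two gates on the circuit will then create a conflict between two partitions.

**Step 1: the blocks.** Put $J=\lceil\log_d(2m)\rceil\ge2$ and $l=m-J-4$. By a union bound, at least $d^l/2$ words of length $l$ avoid the factor $0^J$.

These words can be listed so that neighbours differ in one position. This is a reflected Gray code, as in Li and Sawada (2009). Given such a list for one length, extend each word in turn by all its admissible letters. Begin with $1$ and end with $2$ for odd-numbered words, and do the reverse for even-numbered words.

Traverse the final list with $1$ appended, and then backwards with $2$ appended. This gives a cyclic list $y_1,\dots,y_T$ whose neighbours differ in one position. Here $T$ is even and
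$$
T\ge d^l\ge\frac{p}{2md^5}. \tag{16}
$$
Let $x_t=1\,0^J\,1\,y_t$, a word of length $m-1$. Write $[v]$ for the necklace of $v$, and call the necklaces $[x_ta]$, $a\in\Sigma$, *marked*. Each has exactly one cyclic occurrence of $0^J$. So they are distinct, and each has $m$ members.

An edge either rotates a necklace or changes one of its letters. In the second case we call the two necklaces adjacent. One change cannot both destroy an occurrence of $0^J$ and create another. Hence a change between marked necklaces keeps the marker in place, and their words $x_ta$ differ in exactly that position.

Let $b_t=2$ for odd $t$ and $b_t=3$ for even $t$, and put $\bar b_t=5-b_t=b_{t-1}$. With indices modulo $T$, define
$$
V_t=[x_{t-1}b_{t-1}]\ \cup\bigcup_{a\ne b_t}[x_ta],
$$
and add all unmarked necklaces to $V_5$. These blocks partition $\Sigma^m$. Call an edge *internal* if it stays in a block.

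Every block is strongly connected by internal edges. For the marked part, the necklaces $[x_ta]$ are mutually adjacent, and $[x_{t-1}b_{t-1}]$ is adjacent to $[x_t\bar b_t]$. An unmarked necklace can be changed into $[3^m]$ by replacing first its $1$'s and then its other letters by $3$'s. No marked necklace occurs on the way, because marked necklaces contain a $1$ and remain marked when a $3$ is changed to a $1$. Finally, changing the first letter of $x_50$ to $3$ gives an unmarked necklace.

**Step 2: the limiting kernel.** Define the *gates* $g_t=0x_t\in V_t$ and two *anchors* $h_1=2x_4\in V_4$ and $h_2=3x_3\in V_3$. The edge $(g_t,b_t)$ leads to $V_{t+1}$ and is called an *exit*. The edges $(h_1,b_1)$ and $(h_2,b_2)$ are internal.

Choose distinct laws $u,u_3,\dots,u_7$, each with support $\Sigma\setminus\{2,3\}$ and not uniform on it. This is where $d\ge4$ is used. Set $u_1=u_2=u$ and $u_t=u_{t-2}$ for $8\le t\le T$. Let $\theta^0$ have row $u_t$ at $g_t$, row $u$ at both anchors, and the uniform law on internal edges at every other history.

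The kernel $\theta^0$ is irreducible on each block. The only internal edges it omits lead from a gate or anchor $ax_t$ to $x_t\bar b_t$. Each can be bypassed by moving to $x_t1$, rotating to $1x_t$, and taking the letter $\bar b_t$. Let $\omega_t>0$ be the stationary probability of $g_t$ in $V_t$.

For $6\le t\le T$, the number $\omega_t$ depends only on the parity of $t$. Indeed, the trip from $x_ta$ to $ax_t$ takes $m-1$ steps if $a\notin\{2,3\}$. If $a=\bar b_t$, it also includes a geometric number of turns around $[x_{t-1}b_{t-1}]$, with mean one. At $ax_t$ with $a\ne0$, the next letter is uniform on $\Sigma\setminus\{b_t\}$. So the mean return time to $g_t$ is determined by $u_t$.

**Step 3: two crossing kernels.** Put $K=\sqrt T$ and $s=e^{-K}\sigma$. All limits below are as $\sigma\downarrow0$, with $m$ fixed. Write $\delta_a$ for the point mass at $a$. Let $\theta$ and $\theta'$ equal $\theta^0$ except in the following rows.

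| History | Row in $\theta$ | Row in $\theta'$ |
|---|---|---|
| $g_t$, $t\ge3$ | $(1-\sigma^2/\omega_t)u_t+(\sigma^2/\omega_t)\delta_{b_t}$ | as in $\theta$ |
| $h_t$, $t=1,2$ | $(1-s)u+s\delta_{b_t}$ | as in $\theta$ |
| $g_t$, $t=1,2$ | $(1-s)u+s\delta_{b_t}$ | $(1-2\sigma)u+\sigma\delta_2+\sigma\delta_3$ |

The set $U=\{g_1,g_2,h_1,h_2\}$ is a group of $\theta^0$. For small $\sigma$, the three kernels have the same groups outside $U$, say $k^0$ of them, and $k^0\le(2^d-1)+5$. On $U$, the groups of $\theta$ are $\{g_1,h_1\},\{g_2,h_2\}$, and those of $\theta'$ are $\{g_1,g_2\},\{h_1\},\{h_2\}$. So $\theta$ and $\theta'$ cross and have at most $2^d+7$ groups.

Both kernels use only internal edges and exits. Any circulation on these edges carries the same flow $f$ through all exits. We need the following fact.

(∗) *Suppose that $Q$ is such a circulation, $\zeta\to\theta^0$, and $D(Q\|\zeta)=o(Q(V_t))$. Then $Q(v)/Q(V_t)$ tends to the stationary probability of $v$ under $\theta^0$, for each $v\in V_t$.*

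To see this, restrict $Q/Q(V_t)$ to the edges starting in $V_t$, and take a limit point $\bar Q$. By lower semicontinuity, $D(\bar Q\|\theta^0)=0$. So $\bar Q$ vanishes on the exit, and $f=o(Q(V_t))$. The flow entering $V_t$ is also $f$. Thus $\bar Q$ is a circulation with rows $\theta^0$, and (∗) follows from irreducibility.

**Step 4: a circulation close to both kernels.** Change $\theta$ at $g_t$, for $t=1,2$, to $(1-\sigma)u+\sigma\delta_{b_t}$. Let $Q^*$ be the stationary edge law of this irreducible kernel, and let $f^*$ be its exit flow. By (∗), $f^*\sim\sigma^2Q^*(V_t)$ for $t\ge3$, so
$$
f^*\le(1+o(1))\frac{\sigma^2}{T-2}.
$$
Also $Q^*(g_1)=Q^*(g_2)=f^*/\sigma$. Only these two rows contribute to the divergences, and
$$
D(Q^*\|\theta)\le2Kf^*,\qquad D(Q^*\|\theta')=\frac{2f^*(1-\sigma)}{\sigma}\log\frac{1-\sigma}{1-2\sigma}=(2+o(1))f^*. \tag{17}
$$

**Step 5: the benchmarks.** We claim that, for all small $\sigma$,
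$$
E(\theta)>\frac{\sigma^2}8,\qquad E(\theta')>\frac{K-2}{4T}\,\sigma^2, \tag{18}
$$
where $E$ is defined by (3) also for kernels with zero entries.

Let $(\zeta,\gamma)$ be $(\theta,1/8)$ or $(\theta',(K-2)/(4T))$, so that $\gamma\le1/8$. If (18) fails along a sequence $\sigma\downarrow0$, there are rivals $\vartheta$ of $\zeta$ and $Q\in\mathcal Q$ with
$$
D(Q\|\zeta)\le\gamma\sigma^2,\qquad D(Q\|\vartheta)\le\gamma\sigma^2. \tag{19}
$$
We pass to subsequences freely. The first divergence is finite, so $Q$ uses only internal edges and exits. Let $f$ be its exit flow, and put $z_t=Q(g_t)\zeta_{g_t}(b_t)/\sigma^2$. The exit terms in (19) give
$$
\sum_{t=1}^T\phi(f/\sigma^2,z_t)\le\gamma. \tag{20}
$$

*The circuit cannot be slowed much.* Let $Q(V_t)\to\nu_t$. For $t\ge3$ we have $z_t=Q(g_t)/\omega_t\to\nu_t$. This follows from (∗) if $\nu_t>0$, and it is immediate otherwise. By (20), $f/\sigma^2$ is bounded, with limit $\Phi$, and then $z_1,z_2$ are bounded as well. So $Q(g_1)$ and $Q(g_2)$ are $O(\sigma)$, and (∗) forces $\nu_1=\nu_2=0$.

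Hence $\sum_{t\ge3}\nu_t=1$. Subadditivity of $\phi$ in (20) gives
$$
\phi\big((T-2)\Phi,1\big)\le\tfrac18<\phi\big(\tfrac12,1\big),
$$
and so $\Phi>1/(2T)$.

*The rival is determined outside $U$.* Since $\Phi>0$, (20) shows that every $z_t$ has a positive finite limit. Thus $\nu_t>0$ for $t\ge3$, and $Q(g_1),Q(g_2)$ have exact order $\sigma$. By (∗), $Q(v)/\sigma^2\to\infty$ for every $v$, and $Q(h_1),Q(h_2)$ are bounded away from zero. From (2) and (19),
$$
\big|\sqrt{\vartheta_v(a)}-\sqrt{\zeta_v(a)}\big|\le2\sigma\sqrt{\gamma/Q(v)}.
$$
It follows that $\vartheta\to\theta^0$ and that, for $t=1,2$,
$$
\vartheta_{h_t}(b_t)/\sigma\to e^{-K},\qquad\vartheta_{h_t}(\bar b_t)/\sigma\to0. \tag{21}
$$
So $\vartheta$ has at least $k^0$ distinct rows outside $U$, and none of them occurs on $U$. Every wrongly joined pair lies in $U$.

*No wrong pair is possible inside $U$.* By (21), $\vartheta_{h_1}\ne\vartheta_{h_2}$. By (19), for $t=1,2$,
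$$
\phi\big(f/\sigma^2,\ Q(g_t)\vartheta_{g_t}(b_t)/\sigma^2\big)\le\gamma. \tag{22}
$$
So $\vartheta_{g_t}(b_t)/\sigma$ is bounded away from zero. With (21), this gives $\vartheta_{g_1}\ne\vartheta_{h_2}$ and $\vartheta_{g_2}\ne\vartheta_{h_1}$.

If $\zeta=\theta$, then $\vartheta$ has at most two distinct rows on $U$. Its groups there must be $\{g_1,h_1\}$ and $\{g_2,h_2\}$. So it wrongly joins no pair, a contradiction.

If $\zeta=\theta'$, a wrongly joined pair must be $\{g_t,h_t\}$ for $t=1$ or $t=2$. Write $\lim z_t=\Phi y$. Adding the limits of (20) and (22), and using (21), we get
$$
2\gamma\ge\phi(\Phi,\Phi y)+\phi(\Phi,\Phi ye^{-K})\ge\Phi\,(K-2+y-2\log y)>\frac{K-2}{2T}=2\gamma,
$$
because $y>2\log y$. This contradiction proves (18).

**Step 6: conclusion.** By (17) and (18), for large $T$ and sufficiently small $\sigma$,
$$
\max\Big(\frac{D(Q^*\|\theta)}{E(\theta)},\frac{D(Q^*\|\theta')}{E(\theta')}\Big)<\frac{17}{\sqrt T}.
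$$
Fix such a $\sigma$, and replace each $\zeta\in\{\theta,\theta'\}$ by the positive kernel $\zeta^\tau=(1-\tau)\zeta+\tau/d$. This preserves the partitions and hence the rivals. As $\tau\downarrow0$, the divergences from $Q^*$ converge. Compactness and lower semicontinuity in (3) give $\liminf E(\zeta^\tau)\ge E(\zeta)$. The strict inequality therefore holds for two crossing models with at most $2^d+7$ groups. Now (5) and (16) complete the proof. ∎
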